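# THE OPTIMAL RADIUS OF CONVERGENCE UNDER A LIPSCHITZ CONDITION CENTERED AT THE STARTING POINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karaca and Yildirim proved that a three-step Newton-like method converges from any distance below $2/(3L_1+2L_2)$, where $L_1$ and $L_2$ are center-Lipschitz constants of the derivative at the starting point and at the solution. We show that it converges from any distance below $2/((3+\sqrt2)L_1)$ without the second condition, provided the domain contains a suitable ball about the solution. No algorithm whose cost is independent of the dimension has a larger radius valid for all $L_2$. Beyond this radius, and for $L_2$ large enough, even randomized algorithms using all derivatives need exponentially many evaluations in $\ell_1^n$. For each $1\le p<\infty$ we express the corresponding threshold in $\ell_p^n$ through a geometric constant of $\ell_p$. It equals $1/(2L_1)$ for $p=2$ and is smaller otherwise. For an arbitrary fixed pair $(L_1,L_2)$ we determine the optimal radius within a factor $5/2$.

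2000 *Mathematics Subject Classification:* 47H10, 65J15, 65Y20.

*Key words:* Newton-like method, radius of convergence, center-Lipschitz condition, lower bounds.

## 1 Introduction

All spaces below are real. We write $B_r[x]$ for the closed ball with center $x$ and radius $r$, $t_+=\max\{t,0\}$, and $\mathbf 1=(1,\dots,1)$. The space $\ell_p^n$ carries the norm $(\frac1n\sum_i|x_i|^p)^{1/p}$.

Consider the equation

$$F(x)=0, \tag{1}$$

where $F:C\to Y$ is Fréchet differentiable, $X$ and $Y$ are Banach spaces, and $C\subseteq X$ is open and convex. The modified Newton method inverts only the derivative at the starting point $x_0\in C$:

$$x_{k+1}=T(x_k),\qquad T(x)=x-[F'(x_0)]^{-1}F(x). \tag{2}$$

Karaca and Yildirim [7] studied the three-step method

$$x_{k+1}=TS_\alpha S_\beta(x_k),\qquad S_\alpha=(1-\alpha)I+\alpha T, \tag{3}$$

with $\alpha,\beta\in(0,1)$. We allow $\alpha,\beta\in[0,1]$, so that (3) includes (2) and the S-iteration of Sahu et al. [11].

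Let $x^*\in C$ be a solution of (1) with $F'(x^*)$ boundedly invertible. The local analysis of these methods assumes that, for all $x\in C$,

$$\|[F'(x^*)]^{-1}(F'(x)-F'(x_0))\|\le L_1\|x-x_0\|, \tag{4}$$

$$\|[F'(x^*)]^{-1}(F'(x)-F'(x^*))\|\le L_2\|x-x^*\|. \tag{5}$$

Ren and Argyros [10] estimated the convergence ball of (2) under Hölder versions of these conditions, and Sahu et al. [11] used them for the S-iteration. Theorem 4 of [7] gives convergence of (3) when

$$\|x_0-x^*\|<r=\frac{2}{3L_1+2L_2}. \tag{6}$$

Classical sharpness results, such as the radius $2/(3L)$ of Newton's method under a Lipschitz condition [12], concern one method at a time. Lower bounds for all methods belong to oracle complexity [9]. Hirsch et al. [4] proved exponential bounds for fixed points of maps with Lipschitz constant above one. For $\ell_p$-contractions of a cube into itself, polynomially many evaluations suffice [1, 3], and Diakonikolas et al. [2] proved lower bounds nearly linear in the dimension. Jang and Ryu [6] showed that higher derivatives do not improve the worst-case Picard rate for deterministic methods in high dimension. We know of no earlier work on the best radius available to an arbitrary method under (4).

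Our purpose is to find that radius. Put

$$\rho_*=\frac{2}{3+\sqrt2}=0.45308\ldots \tag{7}$$

Theorem 1 shows that (3) has radius at least $\rho_*/L_1$ under (4) alone. Theorem 2 shows that at radius $(\rho_*+\varepsilon)/L_1$, with $\varepsilon$ small and $L_2=64L_1/\varepsilon$, every method needs exponentially many evaluations in $\ell_1^n$. Theorems 3 and 4 locate the same transition in $\ell_p^n$ for $1\le p<\infty$. Hiding a local perturbation at a random place is a standard device [9]. Here the perturbation must be hidden at the exact radius permitted by (4).

**Definition 1.** Let $\mathcal P(X;L_1,L_2,R)$ be the class of pairs $(F,x^*)$ as above with $C=Y=X$, $x_0=0$ and $\|x^*\|\le R$ that satisfy (4) and (5). The value $L_2=\infty$ means that (5) is omitted.

A *method with $N$ evaluations* chooses $N$ points of $X$ successively and receives the germ of $F$ at each, hence the value and all existing derivatives. It then returns a point $\hat x$. Its choices may depend on the class, the earlier answers and a random seed independent of $F$. It has *accuracy* $\epsilon$ if, for every member of the class, $\|\hat x-x^*\|\le\epsilon$ with probability at least $2/3$.

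The *optimal radius* $R^*(L_1,L_2)$ is the supremum of those $R$ for which each accuracy $\epsilon>0$ can be attained with a number of evaluations independent of $X$.

Replacing $F$ by $sF(\cdot/s)$ divides $L_1,L_2$ by $s$ and multiplies solutions, errors and residuals by $s$. We call this *rescaling by $s$*.

**Definition 2.** For $x,y\in X$ let

$$D(x,y)=\inf_\Gamma\int_\Gamma\|w\|\,ds,$$

where $\Gamma$ runs over polygonal paths from $x$ to $y$, $w$ is the point of $\Gamma$, and $ds$ is arc length in the norm of $X$. If $\dim X\ge2$, put

$$\kappa(X)=\sup\left\{\frac{D(z,\mathbb Rc)}{\|z\|\operatorname{dist}(z,\mathbb Rc)}:\ z,c\text{ linearly independent}\right\}, \tag{8}$$

where $D(z,\mathbb Rc)=\inf_{s\in\mathbb R}D(z,sc)$.

We shall use two classical results.

**Lemma 1.** [5, Theorems 2 and 4] *Let $\xi_1,\dots,\xi_n$ lie in an interval of length $h$, and let $A$ be a uniformly random $k$-element subset of $\{1,\dots,n\}$. Then, for $t>0$,*

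$$\Pr\Big[\frac1k\sum_{i\in A}\xi_i-\frac1n\sum_{i=1}^n\xi_i\ge t\Big]\le e^{-2kt^2/h^2}.$$

**Lemma 2.** [8] *For $y_1,\dots,y_m\in L^1[0,1]$ and $\omega\in[0,1]$ there is a measurable set $A$ with $\int_Ay_i=\omega\int_0^1y_i$ for all $i$.*

## 2 Main results

We begin with a normalization. Suppose that (4) holds, $\|x_0-x^*\|\le R$ and $L_1R<1$. Taking $x=x^*$ in (4) and using the Neumann series, we see that $F'(x_0)$ is invertible and $\|[F'(x_0)]^{-1}F'(x^*)\|\le1/(1-L_1R)$. Hence $\|T'(x)\|\le L\|x-x_0\|$ with $L=L_1/(1-L_1R)$.

In the variable $L(x-x_0)$ the starting point is $0$, the solution becomes a point $z$, and

$$\|T'(x)\|\le\|x\|,\qquad T(z)=z,\qquad \|z\|\le u:=\frac{L_1R}{1-L_1R}. \tag{9}$$

The mean value inequality then gives

$$\|T(x)-T(y)\|\le\tfrac12(\|x\|+\|y\|)\|x-y\|. \tag{10}$$

In particular, if $L_1R<1/2$, then $u<1$ and $x^*$ is the only solution in $B_R[x_0]$. Note also that $L_1R<\rho_*$ is equivalent to $u<2(\sqrt2-1)$, that is, to $u+u^2/4<1$.

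**Theorem 1.** *Suppose that (4) holds, $R=\|x_0-x^*\|<\rho_*/L_1$ and $B_{R/2}[x^*]\subseteq C$. Let $u$ be as in (9) and $q=u+u^2/4<1$. For all $\alpha,\beta\in[0,1]$ the sequence (3) is well defined, and for $k\ge0$,*

$$\|x_{k+1}-x^*\|\le\frac u2\,\big[q(1-\alpha+\alpha q)(1-\beta+\beta q)\big]^k\,R. \tag{11}$$

*Proof.* We work in the normalization (9), where now $\|z\|=u$. Put $d=u^2/2$ and

$$K=\{\mu(z+v):\ 0\le\mu\le1,\ \|v\|\le d\}.$$

This is the convex hull of $0$ and $B_d[z]$. It lies in the domain because $d\le u/2$. For $x=\mu(z+v)\in K$, apply (10) to the pairs $(z,\mu z)$ and $(\mu z,x)$. Since $q=u+d/2$, we get

$$\|T(x)-z\|\le(1-\mu^2)d+\mu^2q\|v\|\le d. \tag{12}$$

Thus $T(K)\subseteq B_d[z]\subseteq K$, and by convexity $S_\alpha$ and $S_\beta$ map $K$ into itself. It follows that $x_1\in B_d[z]$.

On $B_d[z]$, inequality (12) with $\mu=1$ gives $\|T(x)-z\|\le q\|x-z\|$. Hence $\|S_\alpha(x)-z\|\le(1-\alpha+\alpha q)\|x-z\|$ there, and likewise for $S_\beta$. Induction gives (11). □

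**Remark 1.** The factor corresponding to $q$ in [7, Theorem 4] is $R/r$. Since $q/(L_1R)$ increases with $R$, we have $q\le L_1R/\rho_*$. So both the radius and the factor improve when $L_2>L_1/\sqrt2$.

When $L_2\le L_1/\sqrt2$, condition (5) alone does better than (6). For $\|x-x^*\|\le R<1/L_2$ it gives the standard estimate

$$\|T(x)-x^*\|\le\frac{L_2(R+\frac12\|x-x^*\|)}{1-L_2R}\,\|x-x^*\|.$$

Therefore (3) converges linearly whenever $R<2/(5L_2)$ and $B_R[x^*]\subseteq C$.

For the lower bounds we need some properties of $D$. It is clearly symmetric and satisfies the triangle inequality.

**Lemma 3.** *We have $D(Px,Py)\le\|P\|^2D(x,y)$ for every bounded linear map $P$, and $D(sx,sy)=s^2D(x,y)$. Moreover,*

$$\tfrac12\big|\|x\|^2-\|y\|^2\big|\le D(x,y)\le\tfrac12(\|x\|+\|y\|)\|x-y\|, \tag{13}$$

$$D(x,z)\ge\tfrac12(\|x\|^2+\|z\|^2)-m^2,\qquad m=\tfrac12(\|x\|+\|z\|-\|x-z\|). \tag{14}$$

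*Proof.* The first two assertions follow by mapping paths. In (13), the upper bound comes from the segment, and the lower bound holds because the norm is 1-Lipschitz.

For (14), let $x$ move from $z$ along a polygonal path at unit speed, and put $a=\|x\|$ and $t=\|x-z\|$. Then $|a'|,|t'|\le1$ almost everywhere and $0\le m\le a$. The right-hand side of (14) starts at $0$ and has derivative $(a-m)a'+mt'\le a$. □

The next lemma inserts a zero at a prescribed point $z$ into a map that does not depend on $z$.

**Lemma 4.** *Let $X$ be finite-dimensional, $0<\eta\le1/200$, $c,e\in X$ with $\|e\|=1$, and $b\in[1,\infty]$. Put $g(x)=(\|x\|-b)_+$. There is a $C^\infty$ map $F_\circ:X\to X$ with the following property. Whenever $u=\|z\|$ and $d=\|z-c\|$ satisfy*

$$0.5\le u\le1.1,\qquad 0<d\le u^2/2-3\eta,$$

*there is a $C^\infty$ map $F_z:X\to X$ such that:*

(i) *$(F_z,z)\in\mathcal P(X;L_1,4/\eta,u)$ with $L_1=\frac{1+\eta}{1+u-2\eta}$, and $L_1u\le\frac{u}{1+u}+2\eta$;*

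(ii) *$F_z=F_\circ$ near every $x$ that satisfies*

$$D(x,z)\ge d+g(x)+3\eta, \tag{15}$$

*and (15) holds whenever $\|x\|\ge3$.*

*If $c=he$ with $h>b$, then also $\|F_\circ(x)\|\ge h-b$ for all $x$.*

*Proof.* Define a 1-Lipschitz curve $\gamma$ by

$$\gamma(s)=\begin{cases}z,& s\le-d,\\ c+s(c-z)/d,&-d\le s\le0,\\ c+se,& s\ge0.\end{cases}$$

Put $\mu=u-2\eta$ and $\theta(t)=\min\{\mu,(u-\eta)(1-t/\eta)_+\}$, and set

$$H_\circ(x)=c+g(x)e,$$

$$H_z(x)=\gamma\big(\min\{g(x),\,D(x,z)-d-2\eta\}\big)-\theta(\|x-z\|)(x-z).$$

Let $\sigma=\eta^2/3$. Let $T_\circ$ and $T_z$ be the convolutions of $H_\circ$ and $H_z$ with a fixed even $C^\infty$ probability density supported in $B_\sigma[0]$. Define $F_\circ=I-T_\circ$ and $F_z=I-T_z$.

(i) We first show that the local Lipschitz constant of $H_z$ at $x$ is at most $\|x\|$. This holds for the first term of $H_z$, by (13) and $b\ge1$. That term equals $z$ on $B_{3\eta/2}[z]$, where $D(x,z)<2\eta$.

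The second term vanishes outside $B_\eta[z]$. If $t=\|y\|\le t'=\|y'\|$ and $t\le\eta$, then

$$\|\theta(t)y-\theta(t')y'\|\le\Big(\frac{(u-\eta)t}{\eta}+\theta(t)\Big)\|y-y'\|\le(u-\eta)\|y-y'\|.$$

Since $\|x\|\ge u-\eta$ on $B_\eta[z]$, the claim follows. Consequently $\|T_z'(x)\|\le\|x\|+\sigma$.

On $B_{2\eta}[0]$ we have $g=0$ and $D(x,z)\ge u^2/2-2\eta^2\ge d+2\eta$, so $H_z=c$ there. Hence $T_z'=0$ on $B_\eta[0]$, and

$$\|F_z'(x)-F_z'(0)\|=\|T_z'(x)\|\le(1+\eta)\|x\|\quad\text{for all }x.$$

Next, $\theta=\mu$ on $[0,2\sigma]$, so $T_z(x)=z-\mu(x-z)$ on $B_\sigma[z]$. Thus $F_z(z)=0$ and $F_z'(z)=(1+\mu)I$. This proves (4) with the stated $L_1$. Also,

$$L_1u-\frac u{1+u}=\frac{u(3+u)\eta}{(1+u)(1+u-2\eta)}\le2\eta.$$

As $1+\mu>5/4$, condition (5) follows once we show that $\|T_z'(x)+\mu I\|\le5t/\eta$, where $t=\|x-z\|$.

- If $t\le\sigma$, the left side is zero.
- If $t\ge\eta/2$, it is at most $\|x\|+\sigma+\mu\le2.2+t\le5t/\eta$.
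- If $\sigma<t<\eta/2$, note that $\mu-\theta$ vanishes at $0$ and is $(1.1/\eta)$-Lipschitz. So the map $y\mapsto H_z(z+y)+\mu y=z+(\mu-\theta(\|y\|))y$ is $(4.4t/\eta)$-Lipschitz on $B_{2t}[0]$. Since $t+\sigma<2t$, the bound passes to the convolution.

(ii) If $\|x\|\ge3$, then (13) gives

$$D(x,z)-g(x)\ge\tfrac12(\|x\|^2-u^2)-\|x\|+1>1>d+3\eta.$$

Now let $x$ satisfy (15) and let $y\in B_{2\sigma}[x]$. Then $D(y,z)\ge d+g(y)+2\eta$. For $\|y\|\ge3$ this was just shown. Otherwise it holds because $D(\cdot,z)-g$ is 5-Lipschitz on $B_4[0]$ and $10\sigma\le\eta$. Hence $H_z=H_\circ$ on $B_{2\sigma}[x]$, and $F_z=F_\circ$ on $B_\sigma[x]$.

Finally, let $c=he$ with $h>b$. Since $g$ is convex, its convolution with an even density is at least $g$. Thus $\|T_\circ(x)\|\ge h+g(x)\ge\|x\|+h-b$. □

**Lemma 5.** *In Lemma 4, let $z$ be random with finitely many values, all admissible. Suppose that each fixed $x$ violates (15) with probability at most $\delta$. Apply any method with $N$ evaluations to $F_z$. Then its output satisfies (15) with probability at least $1-(N+1)\delta$.*

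*Proof.* Fix the seed and run the method on $F_\circ$. The resulting $N$ points and the output do not depend on $z$, so they all satisfy (15) with probability at least $1-(N+1)\delta$. In that event, Lemma 4(ii) and induction show that the run on $F_z$ is identical. Now average over the seed. □

We can now show that the constant in Theorem 1 cannot be improved by changing the method.

**Theorem 2.** *Let $0<\varepsilon\le1/25$ and $n\ge24/\varepsilon$. There is a finite family of $C^\infty$ problems in $\mathcal P(\ell_1^n;1,64/\varepsilon,\rho_*+\varepsilon)$ with the following property. For any method with $N$ evaluations and a uniformly random member of the family,*

$$\|\hat x-x^*\|>\frac18\quad\text{and}\quad\|F(\hat x)\|\ge\frac{\varepsilon}{16}$$

*with probability at least $1-(N+1)e^{-\varepsilon^2n/64}$.*

*Proof.* Put

$$\eta=\frac\varepsilon8,\quad u=2(\sqrt2-1)+20\eta<1,\quad k=\Big\lfloor\frac n{\sqrt2}\Big\rfloor,\quad\omega=\frac kn,\quad h=\frac u\omega.$$

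We apply Lemma 4 with $e=\mathbf 1$, $c=h\mathbf 1$ and $b=h-\eta>1$. Let $A$ be a uniformly random $k$-element set of coordinates, and let $z$ equal $h$ on $A$ and $0$ elsewhere. Then $\|z\|=u$ and $d=h-u$.

Since $n\ge600$, we have $\omega\ge0.7$ and $0\le1/\omega-\sqrt2\le3/n\le\eta$. Therefore

$$\frac{u^2}2-d\ge\frac{u^2}2-(\sqrt2-1)u-\eta=10\eta u-\eta\ge6\eta, \tag{16}$$

and every such $z$ is admissible.

Fix $x$. The quantity $m$ of (14) is

$$m=\frac1n\sum_{i\in A}\min\{(x_i)_+,h\}.$$

Thus $m\le\omega h=u$ and $\mathbb Em\le\omega\|x\|$. By Lemma 1, $m\le\omega\|x\|+\eta$ except with probability at most $e^{-2k\eta^2/u^2}\le e^{-n\eta^2}$. Outside this exceptional event, since $\omega^2\le1/2$ and $u<1$,

$$m^2\le\tfrac12\min\{\|x\|,h\}^2+2\eta.$$

Using (14), $h\ge1$ and (16), we obtain

$$D(x,z)\ge\frac{u^2}2+\frac12(\|x\|^2-h^2)_+-2\eta\ge\frac{u^2}2+g(x)-3\eta\ge d+g(x)+3\eta.$$

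By Lemma 5, the output satisfies (15) with the stated probability. In that case $\|F_z(\hat x)\|=\|F_\circ(\hat x)\|\ge\eta$. Moreover $D(\hat x,z)\ge d>0.34$, which by (13) forces $\|\hat x-z\|>1/4$.

The constant $L_1$ of Lemma 4 is the same for all $z$. It satisfies $L_1\ge1/2$ and

$$L_1u\le\frac u{1+u}+2\eta\le\rho_*+\frac{20\eta}{(2\sqrt2-1)^2}+2\eta\le\rho_*+\varepsilon.$$

Rescaling the family by $L_1$ completes the proof. □

**Corollary 1.** *We have $R^*(L_1,\infty)=\rho_*/L_1$. For finite $L_2$,*

$$\max\Big\{\frac{\rho_*}{L_1},\frac2{5L_2}\Big\}\le R^*(L_1,L_2)\le\frac1{\min\{L_1,L_2\}}.$$

*If $L_2\ge1600L_1$, then also $R^*(L_1,L_2)\le\rho_*/L_1+64/L_2$.*

*Proof.* The lower bounds follow from Theorem 1 and Remark 1. With $L=\min\{L_1,L_2\}$, both zeros $\pm1/L$ of $F(x)=x^2-L^{-2}$ satisfy (4) and (5), and no method can approximate both. This gives the first upper bound. The second follows from Theorem 2 with $\varepsilon=64L_1/L_2$, after rescaling and letting $n\to\infty$. Letting $L_2\to\infty$ gives the first assertion. □

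**Remark 2.** In Theorem 2 we have $\rho_*+\varepsilon<1/2$. By (10), $T$ is then a strict contraction on a ball about $x_0$ that contains $x^*$ in its interior. This is consistent with [1, 3], because $T$ does not map that ball into itself.

**Remark 3.** Theorem 2 does need $L_2$ to be larger than $L_1$. If $L_1=L_2=1$, one step of (2) has error at most $R^2/(2-2R)$. Restarting with the derivative at $x_1$ and using Remark 1 gives $R^*(1,1)\ge\frac25(\sqrt6-1)=0.579\ldots$ We do not determine $R^*(L_1,L_2)$ exactly for finite $L_2$.

In a particular space the radius may exceed $\rho_*/L_1$. We next describe this through the constant (8).

**Lemma 6.** *Always $1\le\kappa(X)\le(1+\sqrt2)/2$. Hilbert spaces have $\kappa=1$, while $\kappa(\ell_1^2)=\kappa(\ell_1)=(1+\sqrt2)/2$. If $1<p<\infty$ and $p\ne2$, then $\kappa(\ell_p)>1$.*

*Proof.* By homogeneity let $\|z\|=1$, and put $d=\operatorname{dist}(z,\mathbb Rc)$. Joining $z$ either to $0$ or to a nearest point of the line gives

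$$D(z,\mathbb Rc)\le\min\{1/2,\ d+d^2/2\}\le\tfrac12(1+\sqrt2)d.$$

Every path from $z$ to the line has length at least $d$, so it costs at least $d-d^2/2$. Letting $d\to0$ gives $\kappa\ge1$. In a Hilbert space the nearest point has norm at most $1$, so $D(z,\mathbb Rc)\le d$.

In $\ell_1$, or in its first coordinate plane, take $z=(1,0)$ and $c=(1,\sqrt2-1)$. For $x=sc$ we have $m\le|s|=\|x\|/\sqrt2$ in (14). Hence $D(z,\mathbb Rc)\ge1/2$, whereas $d\le\sqrt2-1$.

In $\ell_p$, let $c$ and $w$ be unit vectors proportional to $(1,2,0,\dots)$ and $(2^{1/(p-1)},-1,0,\dots)$. Let $g$ and $f$ be their respective norming functionals. Then $f(c)=0$, and $\nu=g(w)$ is a nonzero multiple of $2^{1/(p-1)}-2^{p-1}\neq0$. Choose the sign of $w$ so that $\nu>0$.

For small $d>0$ put $z=c-dw$. Then $\operatorname{dist}(z,\mathbb Rc)=d$ and $\|z\|=1-\nu d+o(d)$. The function $\psi=fg-\nu f^2/2$ vanishes on $\mathbb Rc$, and

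$$|\psi(z)|=d(1-\nu d/2),\qquad\psi'(x)=g(x)f+f(x)(g-\nu f).$$

The dual norm is differentiable at $f$ with derivative $w$, and $(g-\nu f)(w)=0$. Hence $\|\psi'(x)\|\le(1+o(d))\|x\|$ uniformly on $B_{3d}[c]$.

A path from $z$ to $\mathbb Rc$ inside this ball therefore costs at least $d(1-\nu d/2-o(d))$. A path leaving the ball costs at least $2d(1-3d)>d$. So the quotient in (8) is at least $1+\nu d/2-o(d)$, which exceeds $1$ for small $d$. □

**Theorem 3.** *Let $\dim X\ge2$, $\kappa\ge\kappa(X)$ and $L_1R<1/(1+\kappa)$. For $0<\epsilon<1$, a deterministic method attains accuracy $\epsilon R$ on $\mathcal P(X;L_1,\infty,R)$ using $F'(0)$ and $O(\log(2/\epsilon))$ values of $F$. The implied constant depends only on $L_1R$ and $\kappa$.*

*Proof.* In the normalization (9) we have $\lambda:=\kappa u<1$. Integrating along paths gives $\|T(x)-z\|\le D(x,z)$. Put

$$\delta=(1-u)^2/4,\qquad\tau=(1-\lambda)\delta/4.$$

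Let $G(0)=\{0\}$, and $G(y)=\{j\tau y/\|y\|: j\in\mathbb Z,\ |j|\le2/\tau\}$ for $y\ne0$. Compute the finite sets

$$Y_0=\{0\},\qquad Y_{k+1}=\{T(x):x\in G(y),\ y\in Y_k\}.$$

Let $y\in Y_k$ be nearest to $z$, at distance $d_k$, and let $x$ minimize $D(\cdot,z)$ on $\mathbb Ry$. Then $D(x,z)\le\lambda d_k$. This follows from (8) when $y,z$ are independent, and from (13) otherwise. Since $D(x,z)\le D(0,z)=\|z\|^2/2$, inequality (13) also gives $\|x\|\le\sqrt2$. So some $x'\in G(y)$ has $D(x',x)\le2\tau$. Consequently

$$d_{k+1}\le\lambda d_k+2\tau,\qquad d_k\le\lambda^k+\delta/2.$$

Stop at the first $k$ with $\lambda^k\le\delta/2$, and put $q=(1+u)/2$. The set $Y_k\cap B_q[0]$ contains a point within $\delta$ of $z$. Choose $y$ in this set with least $\|y-T(y)\|$. As $T$ is $q$-Lipschitz on $B_q[0]$,

$$(1-q)\|y-z\|\le\|y-T(y)\|\le2\delta,$$

so $\|y-z\|\le1-u$. The number of evaluations used so far depends only on $u$ and $\kappa$.

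On $B_{1-u}[z]$, inequality (10) gives $\|T(x)-z\|\le q\|x-z\|$. It remains to iterate $T$ from $y$. □

For $\ell_p$ this radius is exact.

**Theorem 4.** *Let $1\le p<\infty$ and $\rho_p=1/(1+\kappa(\ell_p))$.*

(i) *If $R<\rho_p$, accuracy $\epsilon\in(0,1)$ on $\mathcal P(\ell_p^n;1,\infty,R)$ is attained with $O(\log(2/\epsilon))$ evaluations, uniformly in $n\ge2$.*

(ii) *If $R>\rho_p$, there are $L_2<\infty$ and $a>0$ such that, for all large $n$, every method of accuracy $a$ on $\mathcal P(\ell_p^n;1,L_2,R)$ uses at least $e^{an}$ evaluations.*

(iii) *We have $\rho_1=\rho_*$, $\rho_2=1/2$, and $\rho_*\le\rho_p<1/2$ for $p\ne2$.*

*Proof.* Part (iii) is Lemma 6. The space $\ell_p^n$ is isometric to the range of a norm-one projection in $\ell_p$, so $\kappa(\ell_p^n)\le\kappa(\ell_p)$ by Lemma 3. Thus (i) follows from Theorem 3. For $p=1$, part (ii) follows from Theorem 2. Let $p>1$.

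Choose $u_0\in(1/\kappa(\ell_p),1.1)$ with $u_0/(1+u_0)<R$. By (8) there are independent $z_0,c_0\in\ell_p$ with $\|z_0\|=u_0$, $\|c_0\|=1$ and

$$D(z_0,\mathbb Rc_0)>\operatorname{dist}(z_0,\mathbb Rc_0).$$

Both sides are continuous in $(z_0,c_0)$. We may therefore assume that both vectors are supported on $\{1,\dots,M\}$, and that $c_0$ has no zero coordinate there.

Let $E$ be $\mathbb R^M$ with norm $(\sum_j\omega_j|y_j|^p)^{1/p}$, where $\omega_j=|(c_0)_j|^p$. Coordinatewise multiplication by $c_0$ embeds $E$ isometrically in $\ell_p$, sending $\mathbf 1$ to $c_0$ and some $\zeta$ to $z_0$. By Lemma 3 there are $h\in\mathbb R$ and $0<\eta\le1/200$ such that, in $E$,

$$D(\zeta,\mathbb R\mathbf 1)>\|\zeta-h\mathbf 1\|+4\eta,\qquad\frac{\|\zeta\|}{1+\|\zeta\|}+2\eta<R,\qquad0.5<\|\zeta\|<1.1. \tag{17}$$

Again by Lemma 3, these strict inequalities survive small changes of the weights. So for all large $n$ we may take $\omega_j=k_j/n$, with integers $k_j\ge\omega_*n$ summing to $n$. Here $M,\zeta,h,\eta$ and $\omega_*>0$ do not depend on $n$.

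Partition $\{1,\dots,n\}$ uniformly at random into sets $A_j$ of sizes $k_j$, and let $z\in\ell_p^n$ equal $\zeta_j$ on $A_j$. Apply Lemma 4 with $c=h\mathbf 1$, $e=\mathbf 1$ and $b=\infty$, so that $g=0$. The numbers $u=\|\zeta\|$ and $d=\|\zeta-h\mathbf 1\|$ are not random. They are admissible by (17), since $D(\zeta,0)=u^2/2$.

Let $P:\ell_p^n\to E$ take the mean over each $A_j$. Then $\|P\|=1$ and $Pz=\zeta$.

Fix $x$ with $\|x\|\le3$. Write $x=x'+x''$, where $x'$ retains the coordinates of modulus at most $K$. Since $p>1$, we can choose $K$, independent of $n$ and $x$, so that

$$|(Px'')_j|\le3^pK^{1-p}/\omega_*\le\eta/8\quad\text{for all }j.$$

Let $s$ be the mean of the coordinates of $x'$. By Lemma 1, $|(Px')_j-s|\le\eta/8$ for all $j$, except with probability at most

$$\delta_n=2M\exp\Big(-\frac{\omega_*\eta^2n}{128K^2}\Big).$$

Outside this exceptional event $\|Px-s\mathbf 1\|\le\eta/4$, so $D(Px,s\mathbf 1)\le\eta$ by (13). Hence

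$$D(x,z)\ge D(Px,\zeta)\ge D(\zeta,\mathbb R\mathbf 1)-\eta\ge d+3\eta.$$

For $\|x\|\ge3$, inequality (15) always holds. By Lemma 5 and (13), we have $\|\hat x-z\|>\eta$ with probability at least $1-(N+1)\delta_n$.

Finally, rescale by the constant $L_1>1/3$ of Lemma 4. By (17) the family then lies in $\mathcal P(\ell_p^n;1,12/\eta,R)$. Accuracy $\eta/3$ requires $(N+1)\delta_n\ge2/3$, which proves (ii). □

**Remark 4.** We have no closed form for $\rho_p$ when $p\ne1,2$. However, $\kappa$ is continuous under small changes of the norm by Lemma 3, and $\ell_\infty^2$ is isometric to $\ell_1^2$. Since $\kappa(\ell_p)\ge\kappa(\ell_p^2)$, it follows that $\rho_p\to\rho_*$ as $p\to\infty$.

The space $\ell_\infty^n$ itself behaves differently. Coordinatewise truncation $\Pi$ onto $B_u[0]$ is nonexpansive. So $\Pi T$ is a contraction of that ball with fixed point $z$ whenever $L_1R<1/2$.

## 3 Numerical Examples

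The first example compares the radii. The second shows that, for a narrower class of methods, the obstruction already occurs for a quadratic integral equation.

**Example 1.** For $F(x)=x^2-4$ on $\mathbb R$ and $x^*=2$ we have $L_1=L_2=1/2$. The radius (6) is $0.8$, while Theorem 1 gives $0.906\ldots$ The table lists the bounds of Corollary 1 for several ratios. All radii are multiplied by $L_1$.

| $L_2/L_1$ | radius (6) | attained by (3) | upper bound for $R^*$ |
|---|---|---|---|
| $1/2$ | 0.5 | 0.8 | 2 |
| $1$ | 0.4 | 0.4530 | 1 |
| $10$ | 0.087 | 0.4530 | 1 |
| $1600$ | 0.00062 | 0.4530 | 0.4931 |
| $10^5$ | 0.00001 | 0.4530 | 0.4538 |

**Example 2.** Let $X=L^1[0,1]$, $u=2(\sqrt2-1)$ and $h=\sqrt2\,u$, so that $h-u=u^2/2$. For a set $A$ of measure $1/\sqrt2$, let $w_A$ be the indicator of its complement, normalized to have norm one. Define

$$Q_A(x,y)=2\int_Ax\int_Ay-\int_0^1x\int_0^1y,\qquad F_A(x)=x-h+\tfrac12Q_A(x,x)\,w_A.$$

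The kernel of $Q_A$ takes only the values $\pm1$. Hence $F_A'(0)=I$ and

$$\|F_A'(x)-F_A'(y)\|\le\|x-y\|\quad\text{for all }x,y.$$

The proof of Theorem 1 uses only (9). It therefore shows that, for any map with these two properties, method (3) started at $0$ converges to any zero of norm less than $u$. The function $z=h1_A$ is a zero of $F_A$ of norm exactly $u$. By (10) it is the only zero in $B_1[0]$.

Consider a deterministic method that makes finitely many requests for $F(x)$, $F'(x)v$, $F''(x)(v,v')$, or some solution $y$ of $F'(x)y=v$. It does not receive $F'(x)$ as a whole operator, or its adjoint. Run it on $F_\circ(x)=x-h$, and let $\hat x$ be the output.

By Lemma 2, choose $A$ so that $\int_Ay=2^{-1/2}\int_0^1y$ for $y=1$, $y=|\hat x|$, $y=|\hat x-h|$, and every function $y$ submitted by the method. Then $Q_A$ vanishes on each pair of submitted functions, so all the answers are also correct for $F_A$. But

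$$\|\hat x-z\|=2^{-1/2}\|\hat x-h\|+(1-2^{-1/2})\|\hat x\|\ge(1-2^{-1/2})h=u^2/2.$$

This is exactly the error of the first Newton iterate $x_1=h$, which is a second zero lying outside $B_1[0]$. Thus, at the critical radius, no method of this kind locates $z$ better in the worst case than one Newton step.

## References

[1] Chen, X., Li, Y., and Yannakakis, M., *Computing a fixed point of contraction maps in polynomial queries*, Journal of the ACM, **72** (2025), no. 4, Article 25.

[2] Diakonikolas, J., Guzmán, C., and Martínez-Rubio, D., *Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps*, arXiv:2612.31196, 2026.

[3] Haslebacher, S., Lill, J., Schnider, P., and Weber, S., *Query-efficient fixpoints of $\ell_p$-contractions*, Proceedings of the 66th FOCS (2025), 2037-2053.

[4] Hirsch, M. D., Papadimitriou, C. H., and Vavasis, S. A., *Exponential lower bounds for finding Brouwer fixed points*, Journal of Complexity, **5** (1989), 379-416.

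[5] Hoeffding, W., *Probability inequalities for sums of bounded random variables*, Journal of the American Statistical Association, **58** (1963), 13-30.

[6] Jang, U., and Ryu, E. K., *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947, 2026.

[7] Karaca, N., and Yildirim, I., *A convergence analysis of three-step Newton-like method under weak conditions in Banach spaces*, Bulletin of the Transilvania University of Braşov, Series III, **10(59)** (2017), no. 2, 63-76.

[8] Lyapunov, A. A., *Sur les fonctions-vecteurs complètement additives*, Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya, **4** (1940), 465-478.

[9] Nemirovsky, A. S., and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[10] Ren, H., and Argyros, I. K., *On convergence of the modified Newton's method under Hölder continuous Fréchet derivative*, Applied Mathematics and Computation, **213** (2009), 440-448.

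[11] Sahu, D. R., Singh, K. K., and Singh, V. K., *Some Newton-like methods with sharper error estimates for solving operator equations in Banach spaces*, Fixed Point Theory and Applications (2012), 1-20.

[12] Traub, J. F., and Woźniakowski, H., *Convergence and complexity of Newton iteration for operator equations*, Journal of the ACM, **26** (1979), 250-258.
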